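# Large Gradients Can Wait: Near-Optimal Parallel Convex Optimization under Fat-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic optimization is routinely run on networks whose workers differ in speed and whose links have delays. When the gradient noise has finite variance, the fastest known methods collect a minibatch of one fixed size before each step. For convex problems with fat-tailed noise, which has only a bounded moment of order $\alpha\in(1,2)$, the optimal running time has remained unknown. We determine it for every such network, up to logarithmic factors, for both smooth and nonsmooth objectives. Our algorithm, Band-Clipping, clips each gradient at a ladder of thresholds. It estimates the part between two consecutive thresholds with its own batch size and at its own frequency. The resulting schedule of batch sizes does not depend on the network, and we prove that a system unable to execute it cannot do substantially better with any randomized algorithm. For example, on a long ring with $\alpha=4/3$, Lipschitz problems take time $\tilde\Theta(\epsilon^{-2})$, as they do without noise, whereas clipped minibatch SGD takes $\epsilon^{-3}$. In this example, every synchronous method with a bounded number of distinct batch sizes loses a polynomial factor.

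## 1 Introduction

Large learning problems are solved by many workers at once, and their cost is measured in elapsed time. This time depends on how fast each worker computes and how long its messages travel. For noise with finite variance, the theory of such systems gives a simple prescription: choose one batch size, collect each batch as quickly as possible, and take an accelerated gradient step [2–5].

However, gradient noise in distributed training can be fat-tailed. Yang, Qiu and Liu [1] documented this in federated learning. They showed that clipping, applied at every iteration or once per round, gives convergence under a bounded $\alpha$-moment. Their lower bounds count gradients and do not account for the time needed to collect them. Later work obtained optimal or near-optimal complexities for asynchronous and decentralized *nonconvex* problems [6, 7]. To our knowledge, the convex problem has remained open.

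It presents two difficulties. i) A threshold large enough to make the clipping bias small leaves a large variance, so every step must wait for a large batch. ii) The usual lower bounds hide a sequence of equally hard directions, and for $\alpha<2$ they fall polynomially short of the time that minibatching takes. This leads to two questions: *1) Is a fixed batch size still optimal under fat-tailed noise? 2) If it is not, what is the optimal time on a given network?* Our contributions are as follows.

- We propose Band-Clipping. As in [1], the threshold for an average of $n$ gradients has order $n^{1/\alpha}$, and fast and slow updates have separate learning rates. The new step is to use all time scales together. Large gradients need many samples, but they need few updates.
- We prove a lower bound for every pattern of computation and communication and every randomized algorithm. It shows that the batch schedule of Band-Clipping is necessary as well as sufficient, up to logarithmic factors.
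- We derive a formula for the optimal time under arbitrary worker speeds and symmetric delays. We also show that no bounded number of batch sizes attains it in general.

**Table 1.** Time to reach error $\epsilon$ on normalized Lipschitz convex problems with $m$ workers. Here $q=\alpha/(\alpha-1)>2$, and logarithmic factors are omitted.

| Network | Clipped minibatch SGD | **Band-Clipping and lower bound** |
|---|---|---|
| Ring, unit compute time and hop delay | $\epsilon^{-1-q/2}+\epsilon^{-q}/m$ | $\epsilon^{-\max\{2,q/2\}}+\epsilon^{-q}/m$ |
| No delay, worker $i$ takes time $i^\gamma$, $0<\gamma<1$ | $\epsilon^{-2-\gamma(q-2)}+\epsilon^{-q}/m^{1-\gamma}$ | $\epsilon^{-\max\{2,\gamma q\}}+\epsilon^{-q}/m^{1-\gamma}$ |
| Unit compute time, all delays equal to $\rho\in[1,\epsilon^{2-q}]$ | $\rho\,\epsilon^{-2}+\epsilon^{-q}/m$ | $\rho^{1-2/q}\epsilon^{-2}+\epsilon^{-q}/m$ |

Table 1 gives three instances of the formula. Section 2 reviews earlier work. Section 3 sets up the problem and explains the cost of a single threshold. Section 4 presents the algorithm and the main theorems, Section 5 treats specific networks, and Section 6 concludes. The proofs are in Appendix A.

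## 2 Related work

**1) Parallel Stochastic Optimization:** Woodworth et al. [2] introduced the oracle graph model used here. For finite variance and intermittent communication, the better of minibatch and single-machine accelerated SGD is optimal up to logarithms [3]. Tyurin and Richtárik studied time complexity with unequal worker speeds [4] and with network delays [5], using methods with a fixed batch size. Our lower bound builds on Nemirovski's function and its smoothing [8, 9], the randomly hidden coordinates of Arjevani et al. [10], and the treatment of randomized algorithms in [3]. It differs in that the hidden directions have many levels of difficulty within one function.

**2) Fat-Tailed Noise in Optimization:** The sequential rate $T^{-(\alpha-1)/\alpha}$ for Lipschitz convex problems is classical [11, 12]. Clipped methods have been analyzed in expectation [13], with acceleration and high probability [14], and with several synchronous workers [15]. The closest results are [1], the asynchronous nonconvex bounds of Wu and Luo [6], and the decentralized nonconvex bounds of Wang, Liu and Luo [7]. Other work treats local, asynchronous and gossip versions of clipped SGD [16–18].

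**3) Methods with Several Scales:** Telescoping an estimator across accuracy levels is the idea of multilevel Monte Carlo [19], and slicing a random variable by magnitude appears in quantum mean estimation [20]. Our fast step is Lan's accelerated step [21]. Our slow corrections are related to the hybrid proximal extragradient method [22], gradient sliding [23] and elastic averaging [24]. We combine these ideas so that the update frequency depends on the *magnitude* of the gradient noise.

## 3 The cost of a single clipping threshold

**1) Problem Statement and Computation Model:** We minimize a convex function $f:\mathbb R^d\to\mathbb R$ over $\mathcal X=\{x:\|x\|\le D\}$, and write $f^*$ for the minimum. A query at $x\in\mathcal X$ returns a stochastic gradient $g(x,\xi)$ with a fresh independent sample $\xi$.

An *oracle graph* $\mathcal G$ is a finite nonempty set $\mathcal V$ of queries with a strict partial order $\prec$. The point queried at $v$ may depend on a shared random seed and on the answers at all $u\prec v$. The output lies in $\mathcal X$ and may depend on the seed and on all answers.

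A *schedule* is a sequence $\mathbf n=(n_1,\dots,n_K)$ of positive integers. We say that $\mathcal G$ *runs* $\mathbf n$ if there are sets $B_1,\dots,B_K\subseteq\mathcal V$ with $|B_k|\ge n_k$ such that every node of $B_k$ precedes every node of $B_{k+1}$. Such a graph can execute any method that uses these batch sizes in this order.

A *network* has $m$ workers. Worker $i$ computes gradients back to back and takes time $h_i>0$ for each. A message from $i$ to $i'$ takes time $\rho_{ii'}\ge0$. Delays are symmetric, satisfy the triangle inequality, and have $\rho_{ii}=0$. A time horizon $T\ge\min_i h_i$ gives an oracle graph with nodes $(i,k)$, for integers $1\le k\le T/h_i$, and
$$(i,k)\prec(i',k')\iff kh_i+\rho_{ii'}\le(k'-1)h_{i'}.$$
The time that worker $i$ needs to gather $n>0$ gradients is measured by
$$\tau_i(n)=\min\Big\{t\ge0:\sum_{i':\,\rho_{ii'}\le t}\lfloor t/h_{i'}\rfloor\ge n\Big\}.$$
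This function is nondecreasing. It satisfies $\tau_i(n)=\tau_i(\lceil n\rceil)$ and $\tau_i(kn)\le k\tau_i(n)$ for integers $k\ge1$.

**2) Clipped Minibatch SGD:** Let $\operatorname{clip}_\lambda(w)=\min\{1,\lambda/\|w\|\}w$ and $q=\alpha/(\alpha-1)$. For this informal discussion, suppose that $D=1$ and $\mathbb E\|g\|^\alpha\le1$. Clipping leaves bias at most $\lambda^{1-\alpha}$ and second moment at most $\lambda^{2-\alpha}$ [1, 13]. Bias $\epsilon$ therefore comes with variance $\epsilon^{2-q}$. Minibatch SGD takes $\epsilon^{-2}$ steps with batches of that size, for a total time of order
$$\epsilon^{-2}\min_i\tau_i(\epsilon^{2-q}).\tag{1}$$

**3) Why Large Gradients Can Wait:** The part of a gradient above the threshold $n^{1/\alpha}$ has mean at most $n^{-1/q}$. A subgradient method with gradients this small needs only $n^{-2/q}\epsilon^{-2}$ steps. This suggests that batches of size $n$ should be needed only that often. The obstacle is that the iterate may travel far while such a correction is pending. Our algorithm handles this by tying the iterate to one anchor point for each time scale.

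## 4 The Band-Clipping framework for fat-tailed parallel optimization

### 4.1 The Band-Clipping algorithm

The parameters are a number of steps $N=2^J$, a real number $M>0$, and two learning rates $\eta_0,\eta$. Let $\sigma$ be the noise level in Assumption 3 below. For $0\le j\le J$, set
$$b_j=\big\lceil(2^jM/N)^{q/2}\big\rceil,\qquad \lambda_j=7\sigma\,b_j^{1/\alpha}.$$
Take four independent stochastic gradients $g^1,\dots,g^4$ at $x$. Let $c$ be a member of a closest pair among $g^1,g^2,g^3$, chosen by a fixed rule. This is a form of the median device of [11]. With $w=g^4-c$, define the *bands*
$$\Delta_0=c+\operatorname{clip}_{\lambda_0}(w),\qquad \Delta_j=\operatorname{clip}_{\lambda_j}(w)-\operatorname{clip}_{\lambda_{j-1}}(w)\quad(1\le j\le J).$$
Let $\hat\Delta_j(x)$ be the average of $b_j$ fresh independent copies of $\Delta_j$. We count its computation as four consecutive batches of size $b_j$.

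> **Algorithm 1: Band-Clipping.**
>
> Initialize $\bar x_0=z_0=y_1=\dots=y_J=0$, and let $A_t=t(t+1)/2$. For $t=1,\dots,N$:
>
> 1. Set $x_t=(A_{t-1}\bar x_{t-1}+tz_{t-1})/A_t$.
> 2. **Fast update:**
> $$z_t=\arg\min_{z\in\mathcal X}\Big\{t\langle\hat\Delta_0(x_t),z\rangle+\frac{\|z-z_{t-1}\|^2}{2\eta_0}+\sum_{j=1}^J\frac{\|z-y_j\|^2}{2^{j+1}\eta}\Big\}.$$
> 3. Set $\bar x_t=(A_{t-1}\bar x_{t-1}+tz_t)/A_t$.
> 4. **Slow updates:** for $j=1,\dots,J$, if $2^j$ divides $t$, draw $s$ uniformly from $\{t-2^j+1,\dots,t\}$ and set
> $$y_j\leftarrow z_s-2^j\eta\,s\,\hat\Delta_j(x_s).$$
>
> Output $\bar x_N$.

Step 2 is one Euclidean projection. Each index $s$ can be drawn in advance, so only $O(J+1)$ iterates need to be stored. We write $\mathsf S(N,M)$ for the schedule of the algorithm. Its batch sizes follow a power law: batches that are about $2^{q/2}$ times larger occur half as often.

### 4.2 Convergence analysis of the Band-Clipping algorithm

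**Assumption 1 (Convexity and Regularity).** The function $f$ is convex. It has a subgradient selection $\nabla f$ on $\mathcal X$ that is bounded by $G$ and is $L$-Lipschitz. Either $G$ or $L$, but not both, may be infinite, in which case that condition is dropped.

**Assumption 2 (Unbiased Gradients).** $\mathbb E\,g(x,\xi)=\nabla f(x)$ for all $x\in\mathcal X$.

**Assumption 3 (Bounded Central $\alpha$-Moment).** For some $\alpha\in(1,2]$ and $\sigma>0$, we have $\mathbb E\|g(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha$ for all $x\in\mathcal X$.

The results use the noiseless convergence rate and the *weight* of a schedule:
$$\phi(K)=\min\Big\{\frac{LD^2}{K^2},\frac{GD}{\sqrt K}\Big\},\qquad W(\mathbf n)=\sum_k(n_k-1)^{2/q}.$$
The schedule $\mathsf S(N,M)$ has $4N/2^j$ batches for band $j$, and $(b_j-1)^{2/q}\le2^jM/N$. Hence
$$\text{its length is less than }8N\quad\text{and its weight is at most }4(J+1)M.\tag{2}$$

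**1) Convergence Rate of Band-Clipping:**

**Theorem 1 (Convergence Rate).** *Under Assumptions 1–3, choose*
$$\eta=\frac{D\sqrt{(J+1)M}}{14\sigma N^2},\qquad\frac1{\eta_0}=\frac1\eta+\frac{2N^2\phi(N)}{D^2}.$$
*Then*
$$\mathbb Ef(\bar x_N)-f^*\le4\phi(N)+56\,\sigma D\sqrt{\frac{J+1}{M}}.$$

**Remark 1.** Take $G=\sigma=D=1$ and $M=N$. The error is $\tilde O(N^{-1/2})$, although the fast update uses only four gradients per step. Almost all samples are spent in a few very large batches when $\alpha<2$.

**2) Lower Bound on Every Oracle Graph:** Let $\ell$ be the least positive integer with $\ell!\ge8|\mathcal V|^2$. Thus $\ell=O(\log(2|\mathcal V|))$.

**Theorem 2 (Lower Bound).** *Suppose that $\mathcal G$ does not run some schedule of length $K$ and weight $W$. In a sufficiently large dimension, for every randomized algorithm on $\mathcal G$, there is an instance satisfying Assumptions 1–3 on which its output $\hat x$ obeys*
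$$\mathbb Ef(\hat x)-f^*\ge\frac1{32}\min\Big\{\phi(\ell K),\frac{\sigma D}{\sqrt{\ell W}}\Big\}.$$
*The second term is omitted if $W=0$.*

Fix $0<\epsilon<\phi(1)$. Let $N_\epsilon=2^J$ be the least power of two with $\phi(N_\epsilon)\le\epsilon$. Put $M_\epsilon=(\sigma D/\epsilon)^2$ and $\mathsf S_\epsilon=\mathsf S(N_\epsilon,M_\epsilon)$.

**Corollary 3 (One Schedule for All Systems).** *If $\mathcal G$ runs $\mathsf S_\epsilon$, then Band-Clipping on $\mathcal G$ has expected error at most $60\sqrt{J+1}\,\epsilon$. Otherwise, every algorithm on $\mathcal G$ has worst-case expected error at least $\epsilon/(2^{13}\ell^2\sqrt{J+1})$.*

**3) Optimal Time on Every Network:** It remains to find how long a network takes to run $\mathsf S_\epsilon$. Define
$$T_\epsilon=\min_{i}\ \max_{K\in\{1,2,4,\dots,N_\epsilon\}}\ K\,\tau_i\Big(\Big(\frac{\sigma D}{\epsilon\sqrt K}\Big)^{q}\Big).\tag{3}$$

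**Theorem 4 (Optimal Time).** *Every network runs $\mathsf S_\epsilon$ within time $16(J+1)T_\epsilon$, and it cannot run $\mathsf S_\epsilon$ in time less than $T_\epsilon/(J+1)$. Moreover, $T_{\epsilon/2}\le2^{q+2}T_\epsilon$.*

Together with Corollary 3, this shows that the optimal time to reach expected error $\epsilon$, uniformly over the dimension, is $\tilde\Theta(T_\epsilon)$. The hidden factors are powers of $J+1$ and $\ell$, with exponents depending only on $\alpha$. The lower bound applies once $\epsilon$ is below $\phi(1)$ by such a factor.

**Remark 2.** If $\alpha=2$, the inequality $\tau_i(kn)\le k\tau_i(n)$ places the maximum in (3) at $K=N_\epsilon$. This is the time of accelerated SGD with a fixed batch size, in agreement with [4, 5]. If $\alpha<2$, any scale can attain the maximum.

## 5 Results for specific networks

Throughout this section, $G=\sigma=D=1$, $L=\infty$ and $\alpha<2$. Substituting $n=(\epsilon\sqrt K)^{-q}$ in (3) gives
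$$T_\epsilon\asymp\epsilon^{-2}\min_i\max_{1\le n\le\epsilon^{-q}}\frac{\tau_i(n)}{n^{2/q}}.\tag{4}$$

**1) The Networks of Table 1:** For $n\ge1$, the definition of $\tau_i$ gives the following estimates.

- On the ring, $\tau_i(n)\asymp\sqrt n+n/m$.
- With compute times $i^\gamma$ and no delay, $\tau_i(n)\asymp n^\gamma+n/m^{1-\gamma}$, with constants depending on $\gamma$.
- With a common delay $\rho\ge1$, $\tau_i(n)\asymp\min\{n,\rho\}+n/m$.

Inserting these in (1) and (4) gives Table 1. In particular, a ring of $\lceil\epsilon^{2-q}\rceil$ workers attains the noiseless time $\tilde O(\epsilon^{-2})$ whenever $\alpha\ge4/3$. For $\alpha<4/3$, no ring of polynomial size does so.

**2) The Number of Batch Sizes:** One might hope that two scales, one local and one global, are enough. Call a method *synchronous* if it fixes a schedule in advance, lets each query depend only on the seed and earlier batches, and pays time $\tau(n)$ for a batch of size $n$. Consider $\tau(n)=n^{2/q}$. Up to constants, this describes a long ring when $\alpha=4/3$, and a large pool of workers with $h_i=i^{2/q}$ for any $\alpha<2$.

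**Theorem 5 (Many Batch Sizes Are Necessary).** *Let $\tau(n)=n^{2/q}$ and $T\ge8$. Within time $T$, Band-Clipping attains error $O(\log T/\sqrt T)$. Every synchronous method with at most $S$ distinct batch sizes has worst-case error*
$$\Omega\Big(T^{-\frac12+\frac{2-\alpha}{2\alpha(S+1)}}\Big/\sqrt{q\log T}\Big).$$

For fixed $\alpha<2$, optimality up to logarithmic factors therefore requires $\Omega(\log T/\log\log T)$ distinct batch sizes. Band-Clipping uses $O(\log T)$.

## 6 Conclusions and future work

We determined the time complexity of convex optimization under fat-tailed noise for arbitrary worker speeds and symmetric delays, up to logarithmic factors. A fixed batch size can be polynomially suboptimal, while one power-law schedule is near-optimal on every oracle graph. Our guarantees hold in expectation, assume known problem parameters, and do not model bandwidth. Removing the logarithmic gaps, allowing workers to hold different objectives, and testing the method experimentally remain for future work.

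## A Proofs for fat-tailed parallel optimization

### A.1 Proof of the convergence rate

The first lemma extends the bias and second-moment bounds of [1, 13] to bands. All bands share one $\alpha$-moment budget.

**Lemma 1 (Moments of the Bands).** *Let $\mu_j(x)=\mathbb E\hat\Delta_j(x)$, $Q_j(x)=\mathbb E\|\hat\Delta_j(x)\|^2$ and $\Gamma=14\sigma\sqrt{N/M}$. For every $x\in\mathcal X$,*
$$\mathbb E\|\hat\Delta_0(x)-\mu_0(x)\|^2\le\Gamma^2,\qquad\sum_{j=1}^J2^jQ_j(x)\le\Gamma^2,\qquad\Big\|\nabla f(x)-\sum_{j=0}^J\mu_j(x)\Big\|\le\frac{7\sigma}{\sqrt M}.$$

*Proof.* Let $Z_i=\|g^i-\nabla f(x)\|$, and let $Z$ be the median of $Z_1,Z_2,Z_3$. A closest pair has distance at most $2Z$, and it contains a point with error at most $Z$. Thus $\|c-\nabla f(x)\|\le3Z$. Since $Z^2\le Z_1Z_2+Z_1Z_3+Z_2Z_3$, independence gives
$$\mathbb E\|c-\nabla f(x)\|^2\le27\sigma^2.$$
Put $\bar\sigma=7\sigma$. Minkowski's inequality gives $\mathbb E\|w\|^\alpha\le\bar\sigma^\alpha$. We will also use
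$$b_j^{-2/q}\le2^{-j}N/M,\qquad \bar\sigma^\alpha\lambda_j^{1-\alpha}=\bar\sigma b_j^{-1/q},\qquad \bar\sigma^\alpha\lambda_j^{2-\alpha}=\bar\sigma^2b_j^{1-2/q}.$$

For band zero,
$$\mathbb E\|\Delta_0-\nabla f(x)\|^2\le54\sigma^2+2\bar\sigma^\alpha\lambda_0^{2-\alpha}\le4\bar\sigma^2b_0^{1-2/q}.$$
This bounds the variance of one copy. Dividing by $b_0$ proves the first claim.

For the other bands, let $a_j=\min\{\|w\|,\lambda_j\}$ and $\theta_j=\mathbb E[a_j^\alpha-a_{j-1}^\alpha]/\bar\sigma^\alpha$. Then $\theta_j\ge0$ and $\sum_{j=1}^J\theta_j\le1$. We have $\|\Delta_j\|=a_j-a_{j-1}$ and
$$(a_j-a_{j-1})a_j^{\alpha-1}\le a_j^\alpha-a_{j-1}^\alpha.$$
Whenever $\Delta_j\ne0$, we also have $\lambda_{j-1}\le a_j\le\lambda_j$. Therefore
$$\mathbb E\|\Delta_j\|\le\theta_j\bar\sigma^\alpha\lambda_{j-1}^{1-\alpha},\qquad\mathbb E\|\Delta_j\|^2\le\theta_j\bar\sigma^\alpha\lambda_j^{2-\alpha}.$$
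It follows that
$$Q_j\le\|\mu_j\|^2+\frac{\mathbb E\|\Delta_j\|^2}{b_j}\le\theta_j\bar\sigma^2\big(b_{j-1}^{-2/q}+b_j^{-2/q}\big)\le3\theta_j\bar\sigma^2\,2^{-j}\frac NM.$$
Multiplying by $2^j$ and summing proves the second claim.

Finally, $\mathbb E[c+w]=\nabla f(x)$ and the bands telescope. The vector in the third claim is thus $\mathbb E[w-\operatorname{clip}_{\lambda_J}(w)]$. Its norm is at most $\bar\sigma^\alpha\lambda_J^{1-\alpha}\le\bar\sigma/\sqrt M$. ∎

**Proof of Theorem 1.** Let $x^*$ be a minimizer over $\mathcal X$, and put $\delta_t=\|z_t-z_{t-1}\|$.

*The accelerated step.* Define
$$R_t=A_t\big[f(\bar x_t)-f(x_t)-\langle\nabla f(x_t),\bar x_t-x_t\rangle\big].$$
Since $\bar x_t-x_t=t(z_t-z_{t-1})/A_t$, we have $R_t\le L\delta_t^2$ if $L<\infty$, and $R_t\le2Gt\delta_t$ if $G<\infty$. Bounding the linearization of $f$ at $x_t$ by $f$ at the points $\bar x_{t-1}$ and $x^*$ gives
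$$A_t(f(\bar x_t)-f^*)\le A_{t-1}(f(\bar x_{t-1})-f^*)+t\langle\nabla f(x_t),z_t-x^*\rangle+R_t.$$
Sum over $t$, and use the third claim of Lemma 1 with $\|z_t-x^*\|\le2D$:
$$A_N(f(\bar x_N)-f^*)\le\sum_{t=1}^N\sum_{j=0}^Jt\langle\mu_j(x_t),z_t-x^*\rangle+\sum_{t=1}^NR_t+\frac{14\sigma DA_N}{\sqrt M}.\tag{5}$$

*The fast update.* Write $y_{j,t}$ for the anchor used in step 2 at time $t$, and let
$$E_{j,t}=\frac{\|y_{j,t}-x^*\|^2-\|z_t-x^*\|^2}{2^{j+1}\eta}.$$
The optimality condition for $z_t$, after dropping the nonpositive terms in $\|z_t-y_{j,t}\|^2$, gives
$$t\langle\hat\Delta_0(x_t),z_t-x^*\rangle\le\frac{\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-\delta_t^2}{2\eta_0}+\sum_{j=1}^JE_{j,t}.$$
The error $\varepsilon_t=\hat\Delta_0(x_t)-\mu_0(x_t)$ has conditional mean zero, so $\mathbb E\langle\varepsilon_t,z_{t-1}-x^*\rangle=0$. Also,
$$t\|\varepsilon_t\|\delta_t\le\frac{\eta t^2\|\varepsilon_t\|^2}2+\frac{\delta_t^2}{2\eta}.$$
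Put $\beta=1/\eta_0-1/\eta=2\min\{L,GN^{3/2}/D\}$. Summing over $t$ and applying the first claim of Lemma 1 yields
$$\mathbb E\sum_t t\langle\mu_0(x_t),z_t-x^*\rangle\le\frac{D^2}{2\eta_0}+\frac{\eta\Gamma^2N^3}2-\frac\beta2\mathbb E\sum_t\delta_t^2+\mathbb E\sum_t\sum_{j=1}^JE_{j,t}.\tag{6}$$

*The slow updates.* Fix $j\ge1$ and one of the consecutive blocks $I$ of $2^j$ steps that partition $\{1,\dots,N\}$. The anchor has a constant value $y$ on $I$ and is then replaced by $y^+$. Conditionally on the history before this replacement, expanding the square gives
$$\frac{\mathbb E\|y^+-x^*\|^2}{2\eta}=\sum_{t\in I}\Big[\frac{\|z_t-x^*\|^2}{2^{j+1}\eta}-t\langle\mu_j(x_t),z_t-x^*\rangle+\frac\eta2t^22^jQ_j(x_t)\Big].$$
Equivalently,
$$\sum_{t\in I}\big[t\langle\mu_j(x_t),z_t-x^*\rangle+E_{j,t}\big]=\frac{\|y-x^*\|^2-\mathbb E\|y^+-x^*\|^2}{2\eta}+\frac\eta2\sum_{t\in I}t^22^jQ_j(x_t).$$
Take full expectations and telescope over the blocks. Then sum over $j$ and apply the second claim of Lemma 1:
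$$\mathbb E\sum_t\sum_{j=1}^J\big[t\langle\mu_j(x_t),z_t-x^*\rangle+E_{j,t}\big]\le\frac{JD^2}{2\eta}+\frac{\eta\Gamma^2N^3}2.\tag{7}$$

*Combining the bounds.* If $\beta=2L$, then $R_t-\beta\delta_t^2/2\le0$. Otherwise, this difference is at most $2G^2N^2/\beta=GD\sqrt N$. In both cases its sum over $t$ is at most $N^2\phi(N)$. Moreover, $\beta D^2/2=N^2\phi(N)$.

The terms $E_{j,t}$ cancel when (6) and (7) are added. Hence (5) becomes
$$A_N\big(\mathbb Ef(\bar x_N)-f^*\big)\le2N^2\phi(N)+\frac{(J+1)D^2}{2\eta}+\eta\Gamma^2N^3+\frac{14\sigma DA_N}{\sqrt M}.$$
The two middle terms sum to $21\sigma DN^2\sqrt{(J+1)/M}$. Dividing by $A_N\ge N^2/2$ completes the proof. ∎

### A.2 Proof of the lower bound

Let $\mathbf n=(n_1,\dots,n_K)$ be a schedule that $\mathcal G$ does not run. Repeat each entry $\ell$ times in place to obtain $\nu_1,\dots,\nu_{K'}$. This sequence has length $K'=\ell K$ and weight $W'=\ell W$.

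Give each node $v$ an independent uniform variable $U_v\in[0,1]$. Define recursively
$$\operatorname{in}(v)=\max_{u\prec v}\operatorname{out}(u),$$
where the empty maximum is zero. Set $\operatorname{out}(v)=\operatorname{in}(v)+1$ if $\operatorname{in}(v)<K'$ and $U_v\le1/\nu_{\operatorname{in}(v)+1}$. Otherwise, set $\operatorname{out}(v)=\operatorname{in}(v)$. These numbers will bound how many directions are known before and after query $v$.

**Lemma 2 (Limited Progress).** *With probability at least $7/8$, $\max_v\operatorname{out}(v)<K'$.*

*Proof.* For $u\preceq v$, consider the interval $B=\{v':u\preceq v'\preceq v\}$. The probability that at least $\ell$ of its nodes have $U_{v'}\le1/|B|$ is at most $\binom{|B|}{\ell}|B|^{-\ell}\le1/\ell!$. By a union bound, with probability at least $7/8$ this happens for no interval. We work on that event.

If $\operatorname{out}(v)\ge k\ge1$, choose a minimal $u\preceq v$ with $\operatorname{out}(u)\ge k$. Then $\operatorname{in}(u)=k-1$ and $U_u\le1/\nu_k$. Repeating this argument shows that a node with $\operatorname{out}(v)=K'$ would give a chain $u_1\prec\dots\prec u_{K'}$ with $U_{u_k}\le1/\nu_k$ for all $k$.

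Let $B_k$ be the interval from $u_{(k-1)\ell+1}$ to $u_{k\ell}$. It contains $\ell$ nodes with $U\le1/n_k$, so our event forces $|B_k|\ge n_k$. Every node of $B_k$ precedes every node of $B_{k+1}$. Thus $\mathcal G$ would run $\mathbf n$, a contradiction. ∎

We now construct the objective. With the convention $0/0=0$, set
$$H=\frac18\min\Big\{\phi(K'),\frac{\sigma D}{\sqrt{W'}}\Big\},\qquad r_k^2=\frac{D^2}2\Big(\frac1{K'}+\frac{(\nu_k-1)^{2/q}}{W'}\Big),\qquad\kappa=\frac1{4K'}.$$
Then $\sum_kr_k^2\le D^2$ and $r_k\ge r:=D/\sqrt{2K'}$. For orthonormal vectors $e_1,\dots,e_{K'}$, define
$$f(x)=H\max_{p\ge0,\ \sum_kp_k=1}\Big\{-\sum_kp_k\Big(k\kappa+\frac{\langle e_k,x\rangle}{r_k}\Big)-\frac\kappa2\|p\|^2\Big\}.$$
Let $P_i$ be the orthogonal projection onto the span of $e_1,\dots,e_i$, with $P_0=0$.

**Lemma 3 (The Hard Function).**

*(a) The function $f$ is convex and $G$-Lipschitz. Its gradient is $L'$-Lipschitz, where $L'=8HK'^2/D^2\le L$.*

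*(b) For $i<K'$, the vector $\nabla f(P_ix)$ is a linear combination of $e_1,\dots,e_{i+1}$. Its coefficients depend only on $x,e_1,\dots,e_i$, and the last has magnitude at most $H/r_{i+1}$.*

*(c) If $|\langle e_{K'},x\rangle|\le r/8$, then $f(x)-f^*\ge H/2$.*

*Proof.* The function is a maximum of affine functions. Its unique maximizer $p(x)$ is the projection onto the simplex of the vector with entries $-k-\langle e_k,x\rangle/(\kappa r_k)$. Therefore
$$\nabla f(x)=-H\sum_kp_k(x)e_k/r_k.$$
This vector has norm at most $H/r\le G$. Projection is nonexpansive, so the gradient has Lipschitz constant at most $H/(\kappa r^2)=L'$. This proves (a).

The weights $p(P_ix)$ depend only on $\langle e_k,x\rangle$ for $k\le i$. For $k>i$ they have the form $\max\{0,\vartheta-k\}$ with a common $\vartheta$. Since $p_{i+1}\le1$, we have $\vartheta\le i+2$. Hence $p_k=0$ for $k\ge i+2$, which proves (b).

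At the feasible point $\sum_kr_ke_k$, the value of $f$ is at most $-H$. Under the condition in (c), choosing $p_{K'}=1$ gives $f(x)\ge-H(1/4+1/8+\kappa/2)\ge-H/2$. ∎

**Proof of Theorem 2.**

*The oracle.* Let $\xi=(U,U')$ consist of two independent uniform variables on $[0,1]$. For $0\le i\le K'$, define
$$g_i(x,U)=P_i\nabla f(P_ix)+\nu_{i+1}\mathbf 1\{U\le1/\nu_{i+1}\}(P_{i+1}-P_i)\nabla f(P_ix),$$
omitting the second term when $i=K'$. By Lemma 3(b), its mean is $\nabla f(P_ix)$.

For an integer $\nu\ge2$,
$$\mathbb E\big|\nu\mathbf 1\{U\le1/\nu\}-1\big|^\alpha\le2\nu^{\alpha-1}\le2^\alpha(\nu-1)^{\alpha-1}.$$
For $\nu=1$, the left side is zero. Thus the noise in $g_i$ has $L^\alpha$ norm at most
$$\frac{2H(\nu_{i+1}-1)^{1/q}}{r_{i+1}}\le\frac{2H\sqrt{2W'}}D\le\frac\sigma2.$$

Put $\delta=1/(8|\mathcal V|)$. Choose $0<\zeta\le r/8$ such that $L'\zeta\sqrt{K'}/\delta\le\sigma/2$. Let $\pi(x)$ be the largest $k$ with $|\langle e_k,x\rangle|>\zeta$, or zero if there is none. The oracle is
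$$g(x,\xi)=g_{\pi(x)}(x,U)+\frac{\mathbf 1\{U'\le\delta\}}\delta\big(\nabla f(x)-\nabla f(P_{\pi(x)}x)\big).$$
It is unbiased. Since $\nabla f(x)=\nabla f(P_{K'}x)$, the last difference of gradients has norm at most $L'\zeta\sqrt{K'}$. The second term therefore deviates from its mean by at most $\sigma/2$. Assumptions 2 and 3 follow.

*An idealized run.* Work in dimension $K'd_0$. Let $e_k$ have independent uniform entries $\pm d_0^{-1/2}$ on the $k$th block of $d_0$ coordinates, and zeros elsewhere. These vectors are independent and orthonormal. For fixed $x\in\mathcal X$, Chebyshev's inequality gives
$$\Pr(|\langle e_k,x\rangle|>\zeta)\le\frac{D^2}{d_0\zeta^2}.\tag{8}$$

In the idealized run, answer the query $x$ at node $v$ by $g_i(x,U_v)$. Here $i$ is the largest $k\le\operatorname{in}(v)$ with $|\langle e_k,x\rangle|>\zeta$, or zero if there is none.

Condition on the seed and all the $U_v$. By Lemma 3(b) and induction along the order, the query at $v$ depends only on $e_1,\dots,e_{\operatorname{in}(v)}$, and its answer depends only on $e_1,\dots,e_{\operatorname{out}(v)}$. The output depends only on $e_1,\dots,e_{k^*}$, where $k^*=\max_v\operatorname{out}(v)$.

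Take $d_0\ge8(|\mathcal V|+1)K'D^2/\zeta^2$. By (8) and a union bound, the following two statements hold together with probability at least $7/8$:

- The query $x$ at each node $v$ has $|\langle e_k,x\rangle|\le\zeta$ for every $k>\operatorname{in}(v)$.
- The output has $|\langle e_k,\hat x\rangle|\le\zeta$ for every $k>k^*$.

*Comparison with the real run.* With probability at least $7/8$, every node has $U'_v>\delta$. When this and the two statements above hold, induction shows that the real and idealized runs coincide. By Lemma 2, with probability at least $5/8$ we also have $k^*<K'$. Lemma 3(c) then gives error at least $H/2$.

The expected error is therefore at least $H/4$. Some fixed choice of $e_1,\dots,e_{K'}$ attains at least this average. ∎

**Proof of Corollary 3.** The first statement is Theorem 1. For the second, apply Theorem 2 to $\mathsf S_\epsilon$ and use (2). The error is at least
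$$\frac1{32}\min\Big\{\phi(8\ell N_\epsilon),\frac{\epsilon}{2\sqrt{\ell(J+1)}}\Big\}.$$
Minimality of $N_\epsilon$ gives $\phi(N_\epsilon/2)>\epsilon$. Since $\phi(aK)\ge\phi(K)/a^2$ for $a\ge1$, we obtain $\phi(8\ell N_\epsilon)\ge\epsilon/(256\ell^2)$. ∎

### A.3 Proofs of the time bounds

**Proof of Theorem 4.** Write $N=N_\epsilon$. By the definition of $b_j$,
$$T_\epsilon=\min_i\max_{0\le j\le J}\frac N{2^j}\tau_i(b_j).$$

*Upper bound.* Let a minimizing worker $i$ coordinate all batches. For a batch of size $b$, put $\tau=\tau_i(b)$. Only workers with $\rho_{ii'}\le\tau$ and $h_{i'}\le\tau$ are needed. Sending the request, waiting for their current computations to end, computing the batch, and returning it each take at most $\tau$. The whole schedule therefore takes at most
$$\sum_{j=0}^J\frac{4N}{2^j}\cdot4\tau_i(b_j)\le16(J+1)T_\epsilon.$$

*Lower bound.* Suppose that the network runs $\mathsf S_\epsilon$ within time $T$. For each $j$, partition the steps into consecutive blocks of length $2^j$. The *span* of a block is the time interval from the earliest start in its first batch to the latest finish in its last band-$j$ batch. For fixed $j$, these spans have disjoint interiors.

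Let $d_j(t)$ be the length of the span of the block that contains step $t$. Then
$$\frac1N\sum_{t=1}^N\sum_{j=0}^J\frac N{2^j}d_j(t)\le(J+1)T.$$
Hence some step $t$ satisfies $(N/2^j)d_j(t)\le(J+1)T$ for every $j$.

Let $i$ be a worker that holds a node of the first batch of this step. For every $j$, that node precedes the last band-$j$ batch of the block containing $t$, and both lie in the block's span. All workers in the latter batch are therefore within delay $d_j(t)$ of $i$. Each such worker $i'$ contributes at most $\lfloor d_j(t)/h_{i'}\rfloor$ gradients. Thus $\tau_i(b_j)\le d_j(t)$ for all $j$, which gives $T_\epsilon\le(J+1)T$.

*Dependence on $\epsilon$.* We have $M_{\epsilon/2}=4M_\epsilon$. Since $\phi(4K)\le\phi(K)/2$, we also have $N_{\epsilon/2}\le4N_\epsilon$. Fix a worker $i$ and consider (3) at accuracy $\epsilon/2$. A term with $K\ge4$ is four times the term with $K/4$ at accuracy $\epsilon$. A term with $K\le2$ is at most $2\lceil2^q\rceil$ times the term with $K=1$ at accuracy $\epsilon$. Both factors are at most $2^{q+2}$. ∎

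**Proof of Theorem 5.** With $M=N$, Band-Clipping takes time
$$4\sum_{j=0}^J\frac N{2^j}b_j^{2/q}\le8N(J+1).$$
Choose the largest $N=2^J$ for which the right side is at most $T$. Theorem 1 gives the upper bound.

A synchronous method is an algorithm on a layered oracle graph with one layer per batch. The costs of its layers sum to at most $T$. Hence $|\mathcal V|\le T^{q/2}$ and $\ell=O(q\log T)$.

Put $R=T^{1/(S+1)}$. One of the $S+1$ open intervals $(R^k,R^{k+1})$, $0\le k\le S$, contains no layer cost. Write it as $(a,aR)$. At most $T/(aR)$ layers cost $aR$ or more. The other layers cost at most $a$, and so contain at most $Ta^{q/2-1}$ nodes in total.

Let $n=1+\lceil a^{q/2}R\rceil$, and suppose that the graph runs $(n,\dots,n)$ using sets $B_k$. Distinct sets cannot meet the same layer, because nodes in a layer are incomparable. Thus at most $T/(aR)$ sets meet an expensive layer. At most $Ta^{q/2-1}/n\le T/(aR)$ sets lie entirely in the other layers.

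The graph therefore does not run the constant schedule of length $K=\lfloor2T/(aR)\rfloor+1$. Since $aR\le T$, we have $K\le3T/(aR)$. The weight of this schedule satisfies
$$K\le W=K(n-1)^{2/q}\le6TR^{2/q-1}.$$
Theorem 2 gives error at least $1/(32\sqrt{\ell W})$. Substituting $1-2/q=(2-\alpha)/\alpha$ proves the claim. ∎
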